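# Exact rates of strong uniform consistency for kernel regression estimators: a proof without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Blondin's uniform laws of the logarithm for the multivariate Nadaraya–Watson estimator, its derivatives, and local polynomial smoothers. The upper bound consists of two applications of the classical Bernstein inequality on finite grids. The lower bound uses a Poisson sample size and the central limit theorem. No concentration or moment inequality for suprema, Vapnik–Červonenkis theory, chaining or maximal inequality is needed. The monotonicity assumptions on the bandwidth become unnecessary.

*Key words:* nonparametric regression, derivative estimation, local polynomial fitting, uniform law of the logarithm, Bernstein's inequality.

## 1. Introduction

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),\dots$ with values in $\mathbb R^p\times\mathbb R^d$ and joint density $g$, and write $f$ for the density of $X$. Given a Borel function $\psi:\mathbb R^d\to\mathbb R$ that is bounded on compact sets, put
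$$m_\psi(x)=\mathbb E[\psi(Y)\mid X=x].$$
Fix compact rectangles $I,J\subset\mathbb R^p$ with nonempty interiors, with $I$ contained in the interior of $J$. Fix also a multi-index $\mathbf k$ of order $k=|\mathbf k|\ge0$. A superscript $(\mathbf k)$ denotes the corresponding partial derivative. The conditions on the distribution, the kernel $K$ and the bandwidths $h_n>0$ are numbered as in Blondin [2].

- **(F.1)** $g$ is continuous on $J\times\mathbb R^d$.
- **(F.2)** $f$ is continuous and positive on $J$.
- **(F.3)** $Y\mathbb 1_{\{X\in J\}}$ is bounded.
- **(K.1)** $K=\Phi\circ P$, with $P$ a polynomial and $\Phi$ of bounded variation on $\mathbb R$.
- **(K.2)** $K$ has compact support.
- **(K.3)** $\int K=1$.
- **(K.4)** $K$ is $k$ times differentiable, and its partial derivatives up to that order have the form (K.1).
- **(H.1)** $h_n\searrow0$ and $nh_n\nearrow\infty$.
- **(H.2)** $nh_n^{2k+p}/\log(h_n^{-p})\to\infty$.
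- **(H.3)** $\log(h_n^{-p})/\log\log n\to\infty$.

**Remark 1.1.** We never use (H.1), nor the right-continuity of the kernel assumed in [2]. Note that (H.3) implies $h_n\to0$.

The Nadaraya–Watson estimator is $\hat m_{\psi;n}=\hat r_n/\hat f_n$, where
$$\hat f_n(x)=\frac1{nh_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad \hat r_n(x)=\frac1{nh_n^p}\sum_{i=1}^n\psi(Y_i)K\Big(\frac{x-X_i}{h_n}\Big).$$
By the quotient rule, $\hat m^{(\mathbf k)}_{\psi;n}$ is a rational function of sample means, as are all the estimators below. Following [2], the centering $\tilde{\mathbb E}$ replaces each of these means by its expectation.

Laws of the logarithm for kernel estimators go back to Stute [14]. Those of [2] rest on the method of Einmahl and Mason [5], which was developed further in [8], [10] and [15]. That method controls the oscillations between grid points by Talagrand's inequality and a moment bound for Vapnik–Červonenkis classes, and handles blocks of sample sizes by maximal inequalities. Mason [10, Remark 3] notes that a bracketing moment bound can be substituted. More elementary arguments, such as those of Härdle, Janssen and Serfling [9] and Portier [12], give bounds of order $\{\log n/(nh_n)\}^{1/2}$ in dimension one, without the exact constant.

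Our purpose is to show that an elementary argument gives the exact law. The observation is that, under (H.3), *any power of $\log n$ is free in a union bound*. We may therefore round the location, the bandwidth and the sample size so finely that the variance of the rounding error is smaller than that of the process by a factor $\log n$. This factor pays for a second, crude union bound, over all sample sizes and polynomially many locations. The first bound gives the constant, and the second replaces the empirical process theory.

The other devices are known. Bernstein's inequality on a grid, with a sandwich between grid points, appears in Bahadur [1] and in [9]. Poissonization is used for the lower bound in [4] and [5], and we need only its crude textbook form [11, Chapter 5]. Deriving a lower tail estimate from the central limit theorem by splitting a sum into blocks follows de Acosta [3]. Equivalent kernels are standard [6], [13].

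Sections 2 and 3 state the results, and Section 4 proves them.

## 2. Uniform laws of the logarithm for derivatives of the Nadaraya–Watson estimator

For a square integrable function $L$, set
$$\sigma_\psi(L)=\sup_{x\in I}\Big\{\frac{\operatorname{Var}[\psi(Y)\mid X=x]}{f(x)}\int L^2\Big\}^{1/2}.$$
The main result is Theorem 2.1 of [2], without (H.1).

**Theorem 2.1.** *Assume (F.1–3), (K.1–4) and (H.2–3). For either sign, almost surely,*
$$\lim_{n\to\infty}\Big\{\frac{nh_n^{2k+p}}{2\log(h_n^{-p})}\Big\}^{1/2}\sup_{x\in I}\pm\big\{\hat m^{(\mathbf k)}_{\psi;n}(x)-\tilde{\mathbb E}\hat m^{(\mathbf k)}_{\psi;n}(x)\big\}=\sigma_\psi(K^{(\mathbf k)}).$$

For the next statement only, let $\psi$ take values in $\mathbb R^q$. Suppose that
$$V_x=\frac{\operatorname{Cov}[\psi(Y)\mid X=x]}{f(x)}\int(K^{(\mathbf k)})^2$$
is positive definite for $x\in I$, and put
$$\xi_n(x)=\Big\{\frac{nh_n^{2k+p}}{2\log(h_n^{-p})}\Big\}^{1/2}V_x^{-1/2}\big\{\hat m^{(\mathbf k)}_{\psi;n}(x)-\tilde{\mathbb E}\hat m^{(\mathbf k)}_{\psi;n}(x)\big\}.$$
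Theorem 2.2 of [2] describes the unit sphere as the limit set of a supremum of these vectors. Such a supremum has several readings, so we state the form given by the argument of Finkelstein [7] invoked there. Vector norms are Euclidean throughout.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, almost surely, $\sup_{x\in I}|\xi_n(x)|\to1$, and $\inf_{x\in I}|\xi_n(x)-v|\to0$ for every unit vector $v$.*

## 3. Uniform laws of the logarithm for local polynomial estimators

In this section $p=d=1$, condition (K.1) means that $K$ has bounded variation, and $\mu_j=\int u^jK(u)\,du$. Define $\hat f_{n,j}$ and $\hat r_{n,j}$ like $\hat f_n$ and $\hat r_n$, with $u^jK(u)$ in place of $K(u)$. The local linear estimator is
$$\hat m^{LL}_{\psi;n}=\frac{\hat r_{n,0}\hat f_{n,2}-\hat r_{n,1}\hat f_{n,1}}{\hat f_{n,0}\hat f_{n,2}-\hat f_{n,1}^2}.$$

**Theorem 3.1.** *Assume (F.1–3), (K.1–3), (H.2–3) with $k=0$, and $\mu_1=0\ne\mu_2$. Almost surely,*
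$$\lim_{n\to\infty}\Big\{\frac{nh_n}{2\log(h_n^{-1})}\Big\}^{1/2}\sup_{x\in I}\pm\big\{\hat m^{LL}_{\psi;n}(x)-\tilde{\mathbb E}\hat m^{LL}_{\psi;n}(x)\big\}=\sigma_\psi(K).$$

For a fit of degree $D\ge k$ with weights $K((X_i-x)/h_n)$, define $\tilde f_j$ and $\tilde r_j$ in the same way from the kernel $(-u)^jK(-u)$. Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. The normal equations give the estimator of the $k$-th derivative,
$$\tilde m^{(k)}_{\psi;n}=k!\,h_n^{-k}\,e_k^T\big[(\tilde f_{i+j})_{0\le i,j\le D}\big]^{-1}(\tilde r_0,\dots,\tilde r_D)^T.$$
Its equivalent kernel is
$$K_{(k,D)}(u)=k!\,e_k^TN_D^{-1}(1,u,\dots,u^D)^TK(u),\qquad N_D=(\mu_{i+j})_{0\le i,j\le D}.$$
By Cramer's rule this is the kernel defined in [2]. Here, as there, the definition presupposes that $N_D$ is invertible.

**Theorem 3.2.** *Assume (F.1–3), (K.1–3) and (H.2–3). Almost surely,*
$$\lim_{n\to\infty}\Big\{\frac{nh_n^{2k+1}}{2\log(h_n^{-1})}\Big\}^{1/2}\sup_{x\in I}\pm\big\{\tilde m^{(k)}_{\psi;n}(x)-\tilde{\mathbb E}\tilde m^{(k)}_{\psi;n}(x)\big\}=\sigma_\psi(K_{(k,D)}).$$

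**Remark 3.1.** Taking $\psi(y)=\mathbb 1_{\{y\le t\}}$ gives the law for the conditional distribution function at a fixed $t$. The version uniform in $t$ and the bias expansion, also discussed in [2], are not treated here.

## 4. Proofs

Throughout, $n$ is large and $C$ denotes positive constants independent of $n$ and of points of $I$. Put
$$\ell_n=\log(h_n^{-p}),\qquad a_n=(2nh_n^p\ell_n)^{1/2}.$$
We have $\ell_n\to\infty$ and $nh_n^p/\ell_n\to\infty$. Since $\log n=\ell_n+\log(nh_n^p)$, it follows that
$$\ell_n\le\log n=o(a_n),\qquad a_n=o(nh_n^p).\tag{4.1}$$
Condition (H.3) says that
$$(\log n)^\gamma=o(e^{\varepsilon\ell_n})\quad\text{for all }\gamma,\varepsilon>0.\tag{4.2}$$

Only observations with $X_i\in J$ enter our sums. By (F.3), we may thus take every locally bounded function $\phi$ of $Y$ to be bounded. By (F.1) and (F.3), $g(x,\cdot)$ vanishes outside a fixed ball for $x\in J$, so $\int\phi(y)g(x,y)\,dy$ is continuous on $J$. For bounded, compactly supported $L$, a change of variables then gives
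$$h_n^{-p}\,\mathbb E\Big[\phi(Y)L\Big(\frac{x-X}{h_n}\Big)\Big]\to f(x)\,\mathbb E[\phi(Y)\mid X=x]\int L\quad\text{uniformly on }I.\tag{4.3}$$

We use Bernstein's inequality in the following form. If $S$ is a sum of independent centered variables bounded in absolute value by $M$, and $\operatorname{Var}S\le v$, then
$$\mathbb P\big(|S|>\sqrt{2vt}+Mt\big)\le2e^{-t},\qquad t>0.\tag{4.4}$$

Let $L:\mathbb R^p\to\mathbb R$ be Borel, bounded and compactly supported. Write $\omega_\delta(u)$ for the oscillation of $L$ on the open ball of center $u$ and radius $\delta$. This is a lower semicontinuous function of $u$. Call $L$ *regular* if, for some $\alpha\in(0,1]$,
$$\int\omega_\delta(u)\,du\le C\delta^\alpha,\qquad0<\delta\le1.$$
Regular functions form a vector space containing the compactly supported Lipschitz functions. Lemma 1 below shows that all our kernels are regular.

Let $\varphi$ be a locally bounded, vector-valued Borel function on $\mathbb R^d$, and let $c$ be a continuous function on $I$ with values in the same Euclidean space. Write $S_n(\eta)=\sum_{i\le n}\{\eta(X_i,Y_i)-\mathbb E\eta(X,Y)\}$ and define
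$$\eta_{n,x}(X,Y)=\varphi(Y)L\Big(\frac{x-X}{h_n}\Big),\qquad W_n(x)=c(x)^TS_n(\eta_{n,x}).$$
By (4.3), uniformly on $I$,
$$h_n^{-p}\,\mathbb E\big(c(x)^T\eta_{n,x}\big)^2\to\sigma^2(x):=f(x)\,\mathbb E\big[(c(x)^T\varphi(Y))^2\mid X=x\big]\int L^2.\tag{4.5}$$
The function $\sigma(\cdot)$ is continuous. Let $\sigma$ be its maximum on $I$.

**Theorem 4.1.** *Assume (F.1–3) and (H.2–3), and let $L$ be regular. Then $a_n^{-1}\sup_{x\in I}\pm W_n(x)\to\sigma$ almost surely.*

**Proof of the upper bound.** Fix $R>2$ such that $L(u)=0$ for $|u|>R$. Let $\delta\le1/(3R)$. If $x,z\in I$, $|x-z|\le\delta h_n$ and $|h_m-h_n|\le\delta h_n$, then
$$|\eta_{m,x}-\eta_{n,z}|\le\Omega_{n,z,\delta}:=\|\varphi\|_\infty\,\omega_{3R\delta}\Big(\frac{z-X}{h_n}\Big),\qquad\mathbb E\,\Omega_{n,z,\delta}\le Ch_n^p\delta^\alpha.\tag{4.6}$$
Indeed, $u=(x-X)/h_m$ and $v=(z-X)/h_n$ satisfy
$$h_n(u-v)=x-z+(h_n-h_m)u,\qquad h_m(u-v)=x-z+(h_n-h_m)v.$$
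Hence either $L(u)=L(v)=0$, or $|u-v|\le2(1+R)\delta<3R\delta$. The bound on the mean follows from regularity, since $f$ is bounded on $J$.

*Step 1: rounding.* Put $\nu=\nu_n=\lfloor\log n\rfloor$ and $\delta_n=\nu^{-1/\alpha}$. Give $n$ the label
$$\big(\nu,\ \lfloor2(\log n)/\delta_n\rfloor,\ \lfloor2\ell_n/\delta_n\rfloor\big).$$
Let $n'$ be the least integer with the same label as $n$, and let $\mathcal N$ be the set of all such $n'$. Then
$$\delta_{n'}=\delta_n,\qquad0\le n-n'\le\delta_nn,\qquad|h_n-h_{n'}|\le\delta_nh_{n'},\qquad a_{n'}\sim a_n.\tag{4.7}$$
Since $0\le\ell_n\le\log n<\nu+1$, at most $C\nu^{2+2/\alpha}$ members of $\mathcal N$ share a given value of $\nu$.

*Step 2: the coarse grid.* For $n\in\mathcal N$, choose a $\delta_nh_n$-net $G_n\subset I$ with at most $C\nu^{p/\alpha}e^{\ell_n}$ points. For every $\varepsilon>0$, the preceding count and (4.2) give
$$\sum_{n\in\mathcal N}\#G_n\;e^{-(1+\varepsilon)\ell_n}\le C\sum_{n\in\mathcal N}\nu_n^{p/\alpha}e^{-\varepsilon\ell_n}\le C\sum_{\nu\ge1}\nu^{-2}<\infty.$$
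Apply (4.4) to $W_n(x)$, $x\in G_n$, with $t=(1+\varepsilon)\ell_n$. By (4.5) we may take $v=(\sigma^2+o(1))nh_n^p$, and $Mt=o(a_n)$ by (4.1). Using the Borel–Cantelli lemma and letting $\varepsilon\downarrow0$, we get
$$\limsup_{n\in\mathcal N}\ a_n^{-1}\max_{x\in G_n}|W_n(x)|\le\sigma\quad\text{a.s.}\tag{4.8}$$
Taking for $c$ the coordinate vectors shows also that $\max_{x\in G_n}|S_n(\eta_{n,x})|=O(a_n)$ along $\mathcal N$, almost surely.

*Step 3: the fine grid.* For every $n$, choose an $n^{-1/\alpha}h_n$-net $H_n\subset I$. Since $h_n^{-p}\le n$, we can have $\#H_n\le n^\gamma$ for a fixed $\gamma$. For $z\in H_n$, let $z'$ be a nearest point of $G_{n'}$, and set
$$\Delta_z=S_n(\eta_{n,z})-S_{n'}(\eta_{n',z'}),\qquad\Omega_z=\Omega_{n,z,n^{-1/\alpha}}.$$
Each coordinate of $\Delta_z$ is a sum of $n$ independent, centered, uniformly bounded variables. By (4.6) and (4.7), its variance is at most
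$$n'\,\mathbb E|\eta_{n,z}-\eta_{n',z'}|^2+(n-n')\,\mathbb E|\eta_{n,z}|^2\le Cnh_n^p(\delta_n^\alpha+\delta_n)\le\frac{Cnh_n^p}{\log n}.$$
The same bound holds for the variance of $S_n(\Omega_z)$, because $\Omega_z$ is bounded and $n\mathbb E\Omega_z\le Ch_n^p$. Apply (4.4) with $t=(\gamma+2)\log n$ and sum over all $n$ and $z$. By Borel–Cantelli and (4.1), almost surely,
$$\max_{z\in H_n}\big\{|\Delta_z|+|S_n(\Omega_z)|\big\}=O\big(\sqrt{nh_n^p}+\log n\big)=o(a_n).$$

Now let $x\in I$, and let $z$ be a nearest point of $H_n$. By (4.6),
$$|S_n(\eta_{n,x})-S_n(\eta_{n,z})|\le S_n(\Omega_z)+2n\mathbb E\Omega_z.$$
Thus $S_n(\eta_{n,x})=S_{n'}(\eta_{n',z'})+o(a_n)$ uniformly in $x$. Moreover $S_{n'}(\eta_{n',z'})=O(a_n)$ and $c(x)-c(z')\to0$ uniformly. Therefore $W_n(x)=W_{n'}(z')+o(a_n)$ uniformly, and (4.8) yields
$$\limsup_{n\to\infty}a_n^{-1}\sup_{x\in I}|W_n(x)|\le\sigma\quad\text{a.s.}$$

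**Proof of the lower bound.** We may assume $\sigma>0$. Replacing $c$ by $-c$ if necessary, we need only treat the plus sign. Fix $\beta\in(0,1)$ and a point $x_0\in I$ with $\sigma(x_0)=\sigma$. Within distance $h_n^{1-\beta}$ of $x_0$, choose at least $e^{\beta\ell_n}/C$ points $x_j\in I$ at mutual distances greater than $2Rh_n$. The functions $\zeta_j=c(x_j)^T\eta_{n,x_j}$ are uniformly bounded and have disjoint supports. By (4.5), $\mathbb E\zeta_j^2\sim\sigma^2h_n^p$ uniformly in $j$.

Let $\Pi$ be a Poisson variable of mean $n$, independent of the sample, and put
$$T_j=\sum_{i\le\Pi}\zeta_j(X_i,Y_i)-n\mathbb E\zeta_j.$$
The $T_j$ are independent, since they depend on the restrictions of a Poisson process to disjoint sets. They equal the $W_n(x_j)$ on $\{\Pi=n\}$, an event of probability at least $1/(3\sqrt n)$ by Stirling's formula. So, for every $y$,
$$\mathbb P\Big(\max_jW_n(x_j)\le y\Big)\le3\sqrt n\,\exp\Big\{-\sum_j\mathbb P(T_j>y)\Big\}.\tag{4.9}$$

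Fix $\tau>0$ so large that a standard normal variable exceeds $\tau$ with probability greater than $e^{-\tau^2/(2\beta)}$. Set
$$b_n=\lceil2\beta^3\ell_n/\tau^2\rceil,\qquad s_n=\sigma(nh_n^p/b_n)^{1/2}.$$
Then $s_n\to\infty$ and $b_n\tau s_n\ge\beta^{3/2}\sigma a_n$. The variable $T_j$ is distributed as the sum of $b_n$ independent copies of a centered compound Poisson variable $U_j$, with
$$\mathbb Ee^{\mathrm itU_j/s_n}=\exp\Big\{\frac n{b_n}\mathbb E\big(e^{\mathrm it\zeta_j/s_n}-1-\mathrm it\zeta_j/s_n\big)\Big\}\to e^{-t^2/2}.$$
The limit follows from Taylor's formula, since $\zeta_j/s_n\to0$ uniformly, and it holds along every sequence $j=j_n$. By Lévy's continuity theorem, for large $n$ and all $j$,
$$\mathbb P(T_j>\beta^{3/2}\sigma a_n)\ge\mathbb P(U_j>\tau s_n)^{b_n}\ge e^{-b_n\tau^2/(2\beta)}\ge e^{-\beta^2\ell_n}/C.$$
For $y=\beta^{3/2}\sigma a_n$, the right side of (4.9) is thus at most $3\sqrt n\exp\{-e^{(\beta-\beta^2)\ell_n}/C\}$. This is summable by (4.2). Apply Borel–Cantelli and let $\beta\uparrow1$. $\square$

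It remains to check that the kernels are regular and to linearize the estimators.

**Lemma 1.** *A compactly supported function $L=\Phi\circ P$ of the form (K.1) is regular.*

**Proof.** If $P$ is constant then $L=0$, so let $P$ have degree $\kappa\ge1$. Choose a finite measure $\mu$ with $|\Phi(t)-\Phi(s)|\le\mu([s,t])$ for $s\le t$. For $\delta\le1$, the function $\omega_\delta$ vanishes outside a fixed ball $B$. Since $P$ is locally Lipschitz, $\omega_\delta(u)\le\mu\{s:|P(u)-s|\le C\delta\}$ on $B$. By Fubini's theorem,
$$\int\omega_\delta\le\mu(\mathbb R)\,\sup_s\ \operatorname{Leb}\{u\in B:|P(u)-s|\le C\delta\}.$$
Rotate the coordinates so that the coefficient $\lambda$ of $u_1^\kappa$ in $P$ is nonzero. For fixed $s,u_2,\dots,u_p$, factor $P(u)-s=\lambda\prod_{j\le\kappa}(u_1-z_j)$ over $\mathbb C$. The inequality $|P(u)-s|\le C\delta$ puts $u_1$ within $(C\delta/|\lambda|)^{1/\kappa}$ of some $z_j$. Integrating over $u_2,\dots,u_p$ gives $\int\omega_\delta\le C\delta^{1/\kappa}$. $\square$

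Each of our estimators solves a linear system of the following kind. Let $\Lambda$ be a square matrix of regular functions such that $N=\int\Lambda$ is invertible, and let $e_0$ be the first basis vector. Put
$$\hat A(x)=\frac1{nh_n^p}\sum_{i=1}^n\Lambda\Big(\frac{x-X_i}{h_n}\Big),\qquad\hat B(x)=\frac1{nh_n^p}\sum_{i=1}^n\psi(Y_i)\Lambda\Big(\frac{x-X_i}{h_n}\Big)e_0.$$
Write $A=\mathbb E\hat A$, $B=\mathbb E\hat B$, $\hat\theta=\hat A^{-1}\hat B$, $\theta=A^{-1}B$ and $\rho_n=a_n/(nh_n^p)$.

**Lemma 2.** *Assume (F.1–3) and (H.2–3). Given a vector $w$, form $W_n$ from $L=w^TN^{-1}\Lambda e_0$, $\varphi=(\psi,1)^T$ and $c=(1,-m_\psi)^T/f$. Almost surely, $\hat\theta$ and $\theta$ are defined on $I$ for large $n$, and*
$$\rho_n^{-1}w^T(\hat\theta-\theta)=a_n^{-1}W_n+o(1)\quad\text{uniformly on }I.\tag{4.10}$$
*Consequently $\rho_n^{-1}\sup_I\pm w^T(\hat\theta-\theta)\to\sigma_\psi(L)$ almost surely.*

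**Proof.** All estimates are uniform on $I$. Theorem 4.1, applied to each entry, shows that $\hat A-A$ and $\hat B-B$ are $O(\rho_n)$, and $\rho_n\to0$ by (4.1). By (4.3), $A\to fN$ and $B\to m_\psi fNe_0$. Hence $\hat A^{-1}\to N^{-1}/f$ and $\theta\to m_\psi e_0$. It follows that
$$\begin{aligned}\hat\theta-\theta&=\hat A^{-1}\{(\hat B-B)-(\hat A-A)\theta\}\\&=f^{-1}N^{-1}\{(\hat B-B)-m_\psi(\hat A-A)e_0\}+o(\rho_n).\end{aligned}$$
Multiplying by $w^T/\rho_n$ gives (4.10). The last assertion is Theorem 4.1, in which now $\sigma=\sigma_\psi(L)$. $\square$

**Proof of Theorem 2.1.** Index rows and columns by the multi-indices $\mathbf j\le\mathbf k$, starting with $\mathbf 0$. Take $\Lambda_{\mathbf j\mathbf i}=\binom{\mathbf j}{\mathbf i}K^{(\mathbf j-\mathbf i)}$ if $\mathbf i\le\mathbf j$, and $0$ otherwise. These entries are regular by Lemma 1. Since $\int K=1$ and derivatives of $K$ integrate to zero, $N$ is the identity.

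Leibniz's rule for $\hat r_n=\hat f_n\hat m_{\psi;n}$ says precisely that $\hat\theta_{\mathbf j}=h_n^{|\mathbf j|}\hat m^{(\mathbf j)}_{\psi;n}$. By the definition of the centering, $\theta_{\mathbf j}=h_n^{|\mathbf j|}\tilde{\mathbb E}\hat m^{(\mathbf j)}_{\psi;n}$. Apply Lemma 2 with $w=e_{\mathbf k}$. Then $L=K^{(\mathbf k)}$, and $h_n^k/\rho_n$ is the stated normalization. $\square$

**Proof of Theorem 2.2.** Let $v$ be a unit vector. Applying (4.10) to each coordinate of $\psi$ gives $v^T\xi_n=W_n/a_n+o(1)$, where $L=K^{(\mathbf k)}$ and
$$c(x)^T\varphi(y)=v^TV_x^{-1/2}\{\psi(y)-m_\psi(x)\}/f(x).$$
Here $\sigma(x)\equiv1$. So, almost surely, $\sup_Iv^T\xi_n\to1$ for all $v$ in a countable dense subset of the sphere. Using finite nets of the sphere, we obtain $\sup_I|\xi_n|\to1$, and then $\sup_Iv^T\xi_n\to1$ for every unit $v$. The identity $|\xi_n-v|^2=|\xi_n|^2-2v^T\xi_n+1$ finishes the proof. $\square$

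**Proof of Theorems 3.1 and 3.2.** The functions $u^jK(\pm u)$ have compact support and bounded variation, so they are regular by Lemma 1 with $P(u)=u$.

For Theorem 3.1, apply Lemma 2 with $\Lambda(u)=(u^{i+j}K(u))_{0\le i,j\le1}$ and $w=e_0$. Then $w^T\hat\theta=\hat m^{LL}_{\psi;n}$, $N=\operatorname{diag}(1,\mu_2)$ and $L=K$.

For Theorem 3.2, take $\Lambda(u)=((-u)^{i+j}K(-u))_{0\le i,j\le D}$ and $w=k!\,e_k$. Then $w^T\hat\theta=h_n^k\tilde m^{(k)}_{\psi;n}$, $N=N_D$ and $L(u)=K_{(k,D)}(-u)$. $\square$
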